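# A Short Proof for Differentially Private Traffic Offload Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu and Clark designed a reverse auction that pays passengers to move from private cars to public transport. Their main guarantee is that it is truthful, individually rational, nearly welfare optimal, and differentially private. We give a short proof by observing that their auction is the average of ordinary Vickrey-Clarke-Groves (VCG) auctions with random offsets. The proof needs no variational principle or divergence inequality, and it gives the incentive properties for every outcome of the coins. Their payment formula must be read as an expected payment, since otherwise the guarantee fails. Their theorem for a faster algorithm is false as printed. We give a counterexample, and obtain its four guarantees from the same VCG auction with a different offset. We also settle their two theorems on one-way communication.

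## I. Introduction

A government that pays passengers to leave their cars at home needs to know what the switch costs each of them. Passengers may overstate these costs, and the public list of selected passengers may reveal them. Niu and Clark [1] address both problems with a randomized reverse auction, in a setting they call two-way communication.

We take their Theorem 1, which asserts the four properties above, as the main theorem. Their Theorem 2 is its counterpart for an efficient algorithm. Our approach to both is to add a random offset, independent of the bids, to the social welfare and then run VCG. The contributions are as follows.

- We prove all four parts of Theorem 1 of [1], for the same selection rule, payment formula and privacy parameter. The formula gives a passenger's expected payment. If it is read as the sum handed over only upon selection, the theorem is false.
- We show that Theorem 2 of [1] is false for the algorithm given there. We prove its four guarantees, with $\delta=0$, for a different algorithm whose running time is pseudo-polynomial.
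- For one-way communication, we give a short proof of a stronger form of Theorem 3 of [1]. We refute Theorem 4 of [1], and do not repair it.

Section II reviews related work, and Section III gives the model. Sections IV and V treat the two communication settings. Section VI contains a numerical example, and Section VII concludes.

## II. Related Work

The selection rule of [1] is the exponential mechanism of McSherry and Talwar [2]. The privacy and welfare estimates in our Theorem 1 are theirs, and we include them in full.

The substance of the theorem lies in the incentive properties. The closest proof, and the simplest we know, is due to Huang and Kannan [3], whose payment formula is adapted in [1]. They rewrite a free energy as a Kullback-Leibler divergence and deduce that the exponential mechanism maximizes welfare plus entropy over all distributions. They then apply the VCG argument to distributions, and treat individual rationality separately. Their conclusions hold in expectation. Our proof omits the optimization over distributions, and gets both properties by comparing two maxima over finite sets. The two-way proofs of [1] are deferred to a conference version, which we have not seen. All our statements about [1] concern its arXiv text.

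Our ingredients are known. Lemma 1 is the classical VCG argument [4] with offsets [5]. Chen et al. [6] obtain privacy by adding discrete Laplace noise to every outcome before running VCG, and they remark that the exponential mechanism can be viewed as another noisy VCG mechanism. Sampling the exponential mechanism with Gumbel noise is standard [7], and the formula for the expected maximum is familiar from discrete choice theory [8]. What we add is that the resulting VCG payments average exactly to the entropy payments. We have not seen this used elsewhere.

The efficient design uses the Laplace mechanism [9]. Random perturbation was used to design truthful algorithms in [10], and monotone rounding with threshold payments in [11].

## III. Problem Formulation

### A. Problem Overview

Welfare and constraints in [1] separate over time slots, and one auction is held per slot. We therefore fix a slot.

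There are $N$ passengers and $S$ origin-destination (OD) pairs. Pair $s$ needs $Q_s$ units of traffic offload. Passenger $i$ can supply $q_{i,s}\ge0$ units at a private cost $c_{i,s}$, and bids $b_{i,s}$. The offloads, and the pairs a passenger can serve, are public. Let $\mathcal F$ be the set of selection profiles $X=(x_{i,s})\in\{0,1\}^{N\times S}$ that use only such pairs and satisfy

$$\sum_s x_{i,s}\le1\quad\forall i,\qquad \sum_i x_{i,s}q_{i,s}\ge Q_s\quad\forall s.$$

Let $\mathcal F_i\subseteq\mathcal F$ consist of the profiles that do not select $i$. We assume $\mathcal F_i\ne\emptyset$, as is needed for the payment formula below to be finite.

Write $b_i(X)=\sum_s x_{i,s}b_{i,s}$, and define $c_i(X)$ and $q_i(X)$ likewise. The social welfare under the bid profile $B$ is

$$\Omega(X,B)=\sum_i\big(q_i(X)-b_i(X)\big),$$

and $\Omega^*$ is its maximum over $\mathcal F$. As in [1], all values of $\Omega$, over feasible profiles and admissible bids, lie in an interval of length $\Delta>0$.

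### B. Incentive Properties

The utility of passenger $i$ is its payment minus $c_i(X)$. A mechanism is *truthful* if bidding the true cost maximizes this utility, whatever the others bid. It is *individually rational* if a truthful passenger has non-negative utility. For a randomized mechanism, these properties may hold *in expectation*. They may also hold *pointwise*, that is, for every outcome of the coins.

### C. Notion of Privacy

As in [1], the adversary sees the selection profile but not the payments.

**Definition 1.** A mechanism is $(\epsilon,\delta)$-differentially private if
$$\Pr\nolimits_B(X\in L)\le e^\epsilon\Pr\nolimits_{B'}(X\in L)+\delta$$
for every set $L$ and all $B,B'$ that differ in one passenger's bid. When $\delta=0$, it is $\epsilon$-differentially private.

## IV. Solution for Two-way Communication Setting

### A. Solution Approach

Put $\lambda=\epsilon/(2\Delta)$ and

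$$Z=\sum_{X\in\mathcal F}e^{\lambda\Omega(X,B)},\qquad Z_i=\sum_{X\in\mathcal F_i}e^{\lambda\Omega(X,B)}.$$

The mechanism of [1] selects $X$ with probability

$$P_B(X)=e^{\lambda\Omega(X,B)}/Z. \tag{1}$$

With $H$ denoting Shannon entropy, its payment formula is

$$r_i=\mathbb E_{X\sim P_B}\big[\Omega(X,B)+b_i(X)\big]+\frac{H(P_B)-\ln Z_i}{\lambda}. \tag{2}$$

**Theorem 1.** *The mechanism given by (1) and (2) has the following properties.*

1. *It is truthful and individually rational in expectation, under any payment rule with mean $r_i$. It also has an implementation with mean payment $r_i$ that pays only selected passengers and has both properties pointwise.*
2. *For $0<\gamma<1$, its welfare is at least $\Omega^*-\frac{2\Delta}{\epsilon}\ln\frac{|\mathcal F|}{\gamma}$ with probability at least $1-\gamma$.*
3. *It is $\epsilon$-differentially private.*

The proof uses the following auction.

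> **Algorithm A: VCG with an offset**
>
> **Input:** bids $B$, and an offset $g:\mathcal F\to\mathbb R$ chosen independently of $B$.
>
> 1. Put $W(X)=\Omega(X,B)+g(X)$.
> 2. Select a maximizer $\hat X$ of $W$ on $\mathcal F$, breaking ties in a fixed order.
> 3. Pay passenger $i$ the amount $R_i=b_i(\hat X)+\max_{\mathcal F}W-\max_{\mathcal F_i}W$.

**Lemma 1.** *For every fixed $g$, Algorithm A is truthful and individually rational, and it pays only selected passengers.*

*Proof.* If $\hat X\in\mathcal F_i$, then $R_i=0$. The function $V=W+b_i-c_i$ does not depend on the bid of $i$, and it equals $W$ on $\mathcal F_i$. The utility of $i$ is therefore
$$V(\hat X)-\max_{\mathcal F_i}V.$$
A truthful bid gives $W=V$, so that $\hat X$ maximizes $V$ on $\mathcal F\supseteq\mathcal F_i$. This makes the utility as large as possible, and non-negative. ∎

*Proof of Theorem 1.* **Incentives.** Run Algorithm A with $g(X)=-\lambda^{-1}\ln E_X$, where the $E_X$ are independent exponential variables of mean one. The variables $e^{-\lambda W(X)}$ are then independent exponentials with rates $e^{\lambda\Omega(X,B)}$, and $\hat X$ indexes the smallest. Hence, for $t\ge0$,

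$$\Pr\big(\hat X=X,\ e^{-\lambda W(\hat X)}>t\big)=\int_t^\infty e^{\lambda\Omega(X,B)}e^{-Zu}\,du=P_B(X)\,e^{-Zt}.$$

Thus $\hat X$ has law (1), and $\max_{\mathcal F}W$ has the law of $\lambda^{-1}(\ln Z-\ln E)$, with $E$ exponential of mean one. The same calculation applies to $\mathcal F_i$ with $Z_i$ in place of $Z$. The finite constant $\mathbb E\ln E$ cancels, leaving

$$\mathbb E R_i=\mathbb E\,b_i(\hat X)+\lambda^{-1}\ln(Z/Z_i). \tag{3}$$

Averaging the logarithm of (1) gives $H(P_B)=\ln Z-\lambda\,\mathbb E\,\Omega(\hat X,B)$, so (2) equals (3). Lemma 1 now gives the pointwise statement. Expected utility depends only on the law of the selection and on the mean payment, so the statement in expectation follows.

**Welfare.** Since $Z\ge e^{\lambda\Omega^*}$, each profile whose welfare is below the stated bound has probability at most $\gamma/|\mathcal F|$. There are at most $|\mathcal F|$ such profiles.

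**Privacy.** Changing a bid changes every weight $e^{\lambda\Omega(X,B)}$, and hence also $Z$, by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. Therefore $P_B(X)\le e^\epsilon P_{B'}(X)$. ∎

**Remark 1.** The proof does not use the form of the constraints, so it also covers a single auction over the whole time horizon. Pointwise individual rationality does not conflict with the impossibility noted in [3, footnote 1], which concerns privacy of the payments.

**Remark 2.** We have read the last sum in the payment formula of [1] as running over the auction without $i$. One could instead sum over all of $\mathcal F$ after deleting the welfare term of $i$, as in [3]. That sum $Z_i'$ is also independent of the bid of $i$, so truthfulness in expectation is unaffected. The expected utility of a truthful passenger becomes $\lambda^{-1}\ln(Z/Z_i')$. By termwise comparison, it is non-negative if $c_{i,s}\le q_{i,s}$ on the pairs that $i$ serves. It can be negative otherwise.

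### B. Efficient Algorithm

We now use the assumption of [1] that each passenger serves a single OD pair, and write $x_i,q_i,b_i$. Let $Q^*=\max_sQ_s\ge2$.

The efficient algorithm of [1] discards passengers with negative surplus $q_i-b_i$. For each pair $s$, it draws passengers without replacement until more than $Q_s$ have been drawn. The weights are $e^{\epsilon'(q_i-b_i)}$, where $\epsilon'=\epsilon/(e\ln(e/\delta))$. A selected passenger receives

$$(q_i+z)\,e^{\epsilon'(q_i-b_i)}-\int_0^{q_i+z}e^{\epsilon'y}\,dy,\qquad z=b_i\,e^{-\epsilon'(q_i-b_i)}.$$

Theorem 2 of [1] asserts truthfulness, individual rationality, and $(\kappa,\delta S)$-differential privacy with

$$\kappa=\frac{\epsilon\Delta S}{e(e-1)}.$$

It also asserts a welfare loss of at most $S\cdot O(\ln Q^*)$ with probability $1-1/(Q^*)^{O(1)}$.

**Proposition 1.** *For any fixed $\epsilon>0$ and $0<\delta<1$, this algorithm violates both individual rationality and the welfare bound.*

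*Proof.* Let $k$ be even, $S=1$ and $Q_1=k-1$, so that $k$ passengers are drawn. Take $2k$ truthful passengers with $q_i=1$, of whom $k$ have cost $1/2$ and $k$ have cost $1$. A selected passenger of cost $1$ is paid $2-\int_0^2e^{\epsilon'y}dy<0$, which violates individual rationality.

Here $\Omega^*=k/2$, and every draw of a passenger of cost $1$ loses $1/2$. In each of the first $k/2$ draws, at least $k/2$ such passengers remain, so one is drawn with probability at least $1/(1+2e^{\epsilon'/2})$. The expected loss is thus at least $k/(4+8e^{\epsilon'/2})$. The loss never exceeds $k/2$, so the asserted bound would make its expectation $o(k)$. ∎

Both the payment and the selection rule must therefore change. It suffices to give Algorithm A one random variable per passenger.

Let the admissible bids of passenger $i$ form an interval of length $\rho_i>0$, and put $\rho=\sum_i\rho_i$. Selecting everyone is feasible, and the welfare of that profile ranges over an interval of length $\rho$. Hence $\rho\le\Delta$. We use only $\rho\le S\Delta$, which also holds if $\Delta$ bounds the welfare range of each OD pair separately. Let the $L_i$ be independent with density $\frac12e^{-|u|}$, and set

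$$\xi_i=\rho_iL_i/\kappa,\qquad g(X)=-\sum_i x_i\xi_i. \tag{4}$$

**Theorem 2.** *Algorithm A with offset (4) is pointwise truthful, pointwise individually rational, and $\kappa$-differentially private. For $0<\gamma<1$, its welfare is at least*
$$\Omega^*-\frac{2e(e-1)}{\epsilon}\ln\frac2\gamma$$
*with probability at least $1-\gamma$. For integer offloads, it uses $O(N^2Q^*)$ arithmetic operations.*

Taking $\gamma=(Q^*)^{-a}$ for any constant $a>0$ gives the guarantees asserted in [1], without $\delta$ and without the factor $S$ in the loss.

*Proof.* Lemma 1 gives the incentive properties.

The selection depends on the bids only through the independent variables $b_i+\xi_i$. Moving one bid by at most $\rho_i$ changes their joint density by a factor of at most $e^\kappa$. This proves privacy.

Let $X^*$ be an optimal profile. Since $W(\hat X)\ge W(X^*)$,

$$\Omega^*-\Omega(\hat X,B)\le\sum_i|\xi_i|=\frac\rho\kappa\,Y,\qquad Y=\sum_i\frac{\rho_i}{\rho}|L_i|.$$

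By convexity, $\mathbb Ee^{Y/2}\le\mathbb Ee^{|L_1|/2}=2$. Markov's inequality gives $\Pr(Y>2\ln(2/\gamma))\le\gamma$. The welfare bound follows from $\rho/\kappa\le e(e-1)/\epsilon$.

Finally, $W$ is additive over passengers. For each pair $s$, scan its passengers and store the best value of $W$ for each total offload, capped at $\lceil Q_s\rceil$. This computes each of the $N+1$ maxima in $O(NQ^*)$ operations. ∎

**Remark 3 (real offloads).** Put $h=1/(\epsilon N)$ and $w_i=\lfloor(q_i-b_i-\xi_i)/h\rfloor$. Maximize $\sum_iw_ix_i$ by storing, for each pair, the largest offload attainable with each integer total score. Privacy is unchanged, and the loss bound grows by at most $Nh=1/\epsilon$.

Selecting everyone and selecting everyone but $i$ are both feasible, so $|q_i-b_i|\le\Delta$. Hence $\mathbb E\sum_i|w_i|=O(N+N^2\epsilon\Delta)$, and the expected running time is polynomial in $N$ and $\epsilon\Delta$.

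For the payments, let $\tau_i$ be the maximum of $\sum_{j\ne i}w_jx_j$ on $\mathcal F_i$ minus its maximum on $\mathcal F\setminus\mathcal F_i$. Passenger $i$ wins if $w_i>\tau_i$ and loses if $w_i<\tau_i$, and one further run settles the tie. So $i$ wins exactly when $w_i\ge m_i$, for a computable integer $m_i$ independent of $b_i$. Equivalently, $i$ wins when $b_i\le q_i-\xi_i-hm_i$. Paying a winner this threshold amounts to a take-it-or-leave-it offer, which is pointwise truthful and individually rational.

**Remark 4 (the role of $\Delta$).** A logarithmic loss is possible only because the privacy parameter $\kappa$ of [1] grows with the total welfare range. At a fixed privacy level, linear loss is unavoidable.

To see this, let $n$ passengers have independent uniform surpluses $\pm1$, and let further passengers of surplus zero be able to cover the demand. Fix all signs but one. Let $a_+$ and $a_-$ be the selection probabilities of the remaining passenger under its two signs. Then $(\kappa,\delta)$-privacy gives $a_+\le e^\kappa a_-+\delta$, so $(1-a_+)+a_-\ge e^{-\kappa}(1-\delta)$. The expected loss is therefore at least $ne^{-\kappa}(1-\delta)/2$.

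## V. The One-way Communication Setting

In this setting there are no bids. The government posts prices $p_{s,t}$ and observes the offloads $q_{i,s,t}$ chosen by passengers with convex costs $C_{i,s}$. The update of [1] is

$$p_{s,t+1}=\Big[p_{s,t}-\eta_t\sum_iC'_{i,s}(q_{i,s,t})\Big]^++\nu_{s,t+1}. \tag{5}$$

Here $0<\eta_t\le1$, and [1] takes $\eta_t=1/\sqrt t$. The noise is Laplace with scale $\Delta p/\epsilon$, where $\Delta p$ is the largest change in the bracket between neighboring observations. We take the noise to be independent over both $s$ and $t$. As in the proof of Theorem 3 of [1], each update starts from the published price, and neighboring inputs differ in a single response $q_{i,s,t}$.

**Proposition 2.** *The prices (5) up to time $T$ are $\epsilon$-differentially private. In particular, they satisfy the bound $(T-\sum_{t<T}\eta_t)\epsilon$ of Theorem 3 of [1].*

*Proof.* The density of a price history is a product of conditional Laplace densities. For a fixed history and two neighboring inputs, all centers agree except one, which moves by at most $\Delta p$. The ratio of the densities is thus at most $e^\epsilon$. Finally, $T-\sum_{t<T}\eta_t\ge1$. ∎

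The social cost in a slot is the total inconvenience cost plus $\beta_s$ per unit of unmet demand on each pair $s$. Let $R(T)$ be the regret against the best fixed price. Theorem 4 of [1] asserts that $\limsup R(T)/T=0$ almost surely.

**Proposition 3.** *There is an instance on which (5) has $\liminf R(T)/T>0$ almost surely.*

*Proof.* Take $N=S=1$, $C(q)=q^2/2$, demand $1$ in every slot, $\beta=2$ and $\eta_t=1/\sqrt t$. In [1], $\Delta p$ is computed for unit changes of offload, which gives $\Delta p=1$. The best response to a price $p$ is $q=[p]^+$, and the social cost is $q^2/2+2[1-q]^+$. This cost has minimum $1/2$ at $p=1$, and it is at least $2$ when $p\ge2$.

The bracket in (5) is non-negative, so $p_t\ge2$ whenever $\nu_t\ge2$. The latter events are independent, each with probability $\frac12e^{-2\epsilon}$. The strong law of large numbers gives $\liminf R(T)/T\ge\frac34e^{-2\epsilon}$. ∎

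## VI. Numerical Example

We show why (2) must be read as an expected payment. Take one OD pair with $Q_1=30$, and two passengers who each offer $30$ units at a cost in $[29,31]$. Then $\Delta=4$. Let $\epsilon=1$, so that $\lambda=1/8$, and let both passengers have and bid cost $30$.

The three feasible profiles all have welfare zero. Hence $Z=3$, $Z_i=1$, and each passenger is selected with probability $2/3$. By (3),

$$r_i=20+8\ln3\approx28.79.$$

Algorithm 1 of [1], taken literally, hands this sum to selected passengers only. It does not cover their cost of $30$, so individual rationality fails even in expectation. Our implementation pays a selected passenger at least $30$ in every outcome, and $\frac32r_i\approx43.18$ on average.

## VII. Conclusions

The exponential auction of Niu and Clark, including its entropy payment, is an average of VCG auctions with random offsets. Truthfulness and individual rationality therefore follow from the deterministic VCG argument. Their efficient algorithm does not have the guarantees stated for it, but the same argument with Laplace offsets provides them in pseudo-polynomial time. Under one-way communication, their price update is private, but its regret can grow linearly.
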